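# A Short Proof of the Error Bounds for Kernelized Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jin, Zhang, and Molstad (2025) bound the error of a penalized kernel estimator of the class means in a discriminant analysis model with several categorical responses. Their analysis rests on the general theory of decomposable regularizers. In this article, we prove their main theorem and its out-of-sample companion from first principles. The proof consists of one application of Markov's inequality and one comparison of objective values. It uses no concentration theorem, chi-squared deviation lemma, or subdifferential calculus. With the same tuning parameter and probability, it gives the constants 9 and 3 in place of 36 and 6. An example shows that 9 and 3 cannot be lowered.

**KEYWORDS**: Group lasso; Kernel methods; Linear discriminant analysis; Restricted eigenvalue

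## 1. Introduction

Suppose that several categorical responses take their joint value $\boldsymbol v$ in a finite set $\mathcal C$, and that given this value, a $p$-dimensional predictor has distribution

$$\mathrm N_p\{g_*(\boldsymbol v),\Omega_*^{-1}\},\qquad \boldsymbol v\in\mathcal C. \tag{1}$$

Jin, Zhang, and Molstad (2025), henceforth JZM, estimate $g_*$ by discrete kernel regression with a group lasso penalty. Their Theorem 1 bounds the average error over the observed category combinations, and their Theorem 2 bounds the error at an arbitrary combination. They obtain the first by the strategy of Negahban et al. (2012). The second uses an additional lemma on approximation error.

Proofs of such bounds have two parts (Bickel, Ritov, and Tsybakov 2009). One shows that the penalty dominates the noise, and the other converts this into an error bound through a restricted eigenvalue. For the group lasso, Lounici et al. (2011) handle the first part with a separate deviation lemma for weighted chi-squared sums. The shortest earlier argument we know that can be adapted to (1) is that of Bellec and Tsybakov (2016, Proposition 5 and Lemma 2). It imports two results: Gaussian concentration for Lipschitz functions, and an optimality inequality that Bellec, Lecué, and Tsybakov (2017, Proposition 3.2) derive from the Moreau–Rockafellar theorem.

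Gaussian concentration is the deepest input here, and a crude substitute for it does not suffice. JZM prescribe both the tuning parameter and the cone defining the restricted eigenvalue, so the argument needs the noise bound with its exact constants. Other routes to those constants require work of their own. Laurent and Massart (2000) and Hsu, Kakade, and Zhang (2012) expand a cumulant generating function and invert a Bernstein-type bound, which must then be relaxed to the form needed here. Zhivotovskiy (2024) uses a variational principle. Liu, Power, and Chen (2025) treat the isotropic case through an estimate for ratios of Bessel functions.

In this article, we give a proof that uses none of these results. With a suitable exponent in Markov's inequality, the exact noise bound follows from $1+x\le e^x$. Moving the estimator toward its target then gives one inequality from which both theorems follow. Section 2 fixes notation, Section 3 states the results, and Section 4 compares the argument with earlier ones. The complete proof is in Section S.1.

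## 2. Kernelized Discriminant Analysis

### 2.1. Model and Notation

As in JZM, we condition on the responses $\boldsymbol y_1,\dots,\boldsymbol y_n$ and treat $\Omega_*$ as known. Let $\widetilde{\boldsymbol y}_1,\dots,\widetilde{\boldsymbol y}_{\widetilde n}$ be the distinct responses, and let $\widetilde n_{\min}$ and $\widetilde n_{\max}$ be their smallest and largest multiplicities. Let $Q\in\mathbb R^{n\times\widetilde n}$ have entries $\mathbf 1(\boldsymbol y_i=\widetilde{\boldsymbol y}_j)$, and let $M_*^\dagger\in\mathbb R^{\widetilde n\times p}$ have rows $g_*(\widetilde{\boldsymbol y}_j)^\top$. Under (1), the matrix of predictors is

$$X=QM_*^\dagger+Z\Omega_*^{-1/2},$$

where $Z\in\mathbb R^{n\times p}$ has independent standard normal entries.

For a symmetric positive semidefinite kernel $k$ on $\mathcal C$, put

$$k_{\widetilde{\boldsymbol Y}}(\boldsymbol v)=\big(k(\boldsymbol v,\widetilde{\boldsymbol y}_j)\big)_{j=1}^{\widetilde n},\qquad K^\dagger=\big(k(\widetilde{\boldsymbol y}_i,\widetilde{\boldsymbol y}_j)\big)_{i,j=1}^{\widetilde n},\qquad K=QK^\dagger .$$

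JZM write the last two matrices as $K^\dagger_{\widetilde{\boldsymbol Y}}$ and $K_{\widetilde{\boldsymbol Y}}$.

We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_{1,2}=\sum_j\|A_{\cdot,j}\|_2$. The smallest eigenvalue is denoted by $\varphi_{\min}$. Since $QA$ repeats each row of $A$ between $\widetilde n_{\min}$ and $\widetilde n_{\max}$ times,

$$\widetilde n_{\min}\|A\|_F^2\le\|QA\|_F^2\le\widetilde n_{\max}\|A\|_F^2,\qquad \|QA\|^2\le\widetilde n_{\max}\|A\|^2 . \tag{2}$$

We need only the following consequence of JZM's Assumptions 1 and 2.

*Assumption 1.* The matrices $K^\dagger$ and $\Omega_*$ are positive definite.

### 2.2. Estimation

The estimator in equation (14) of JZM is $\widehat g(\boldsymbol v)=\widehat\alpha^\top k_{\widetilde{\boldsymbol Y}}(\boldsymbol v)$, where $\widehat\alpha$ minimizes

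$$\|(X-K\alpha)\Omega_*^{1/2}\|_F^2+n\lambda\|\alpha\|_{1,2},\qquad \alpha\in\mathbb R^{\widetilde n\times p}. \tag{3}$$

Its target is $\alpha_*=(K^\dagger)^{-1}M_*^\dagger$. Because $K\alpha_*=QM_*^\dagger$ and $K$ has full column rank, this agrees with the least squares definition of $\alpha_*$ in JZM.

Let $\mathcal S$ index the nonzero columns of $\alpha_*$, and let $s=|\mathcal S|$. The restricted eigenvalue is

$$\kappa_{\mathcal S}=\inf\left\{\frac{\|K^\dagger\Delta\Omega_*^{1/2}\|_F^2}{\widetilde n}:\ \|\Delta\|_F=1,\ \ \|\Delta_{\cdot,\mathcal S^c}\|_{1,2}\le3\|\Delta_{\cdot,\mathcal S}\|_{1,2}\right\}. \tag{4}$$

It is positive under Assumption 1. If $s=0$, the infimum is $+\infty$, and the terms containing $s$ below are zero.

## 3. Theoretical Properties

Fix $c_2>1$, let $\omega_*=\max_j\|(\Omega_*^{1/2})_{j,\cdot}\|_2$, and take JZM's tuning parameter

$$\lambda=\frac{4\omega_*}{n}\left(\|K\|_F+\|K\|\sqrt{2c_2\log p}\right). \tag{5}$$

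Both bounds are expressed through

$$\rho=\omega_*\,\frac{\sqrt{\widetilde n_{\max}}}{\widetilde n_{\min}}\left\{\frac{\|K^\dagger\|_F}{\widetilde n}+\frac{\|K^\dagger\|}{\widetilde n}\sqrt{2c_2\log p}\right\}.$$

*Theorem 1* (Error at the observed combinations). Under Assumption 1 and with $\lambda$ as in (5), there is an event of probability at least $1-p^{1-c_2}$ on which

$$\frac1{\widetilde n}\sum_{i=1}^{\widetilde n}\|\widehat g(\widetilde{\boldsymbol y}_i)-g_*(\widetilde{\boldsymbol y}_i)\|_2^2\le\frac{9s\rho^2}{\varphi_{\min}(\Omega_*)\,\kappa_{\mathcal S}} .$$

Replacing 9 by 36 gives exactly the bound in Theorem 1 of JZM. The same event also controls combinations absent from the sample.

*Theorem 2* (Error at an arbitrary combination). On the event of Theorem 1, simultaneously for all $\boldsymbol v\in\mathcal C$,

$$\|\widehat g(\boldsymbol v)-g_*(\boldsymbol v)\|_2\le\|g_*(\boldsymbol v)-M_*^{\dagger\top}(K^\dagger)^{-1}k_{\widetilde{\boldsymbol Y}}(\boldsymbol v)\|_2+\frac{3\sqrt s\,\rho}{\kappa_{\mathcal S}}\,\|k_{\widetilde{\boldsymbol Y}}(\boldsymbol v)\|_2 .$$

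Replacing 3 by 6 gives the bound in Theorem 2 of JZM. The next result, which is not needed for either theorem, shows that stronger tools could not improve these constants.

*Proposition 1* (Optimality of the constants). Theorem 1 is false if 9 is replaced by a smaller absolute constant. Theorem 2 is false if 3 is replaced by a smaller absolute constant.

## 4. Discussion

The proof keeps the classical two-part outline, and its cone argument is that of Bickel, Ritov, and Tsybakov (2009) and Lounici et al. (2011). We do not claim a new outline. The simplification is that each result imported by earlier arguments is either dropped or replaced by a few lines of algebra.

The main saving is in the noise bound (S.1). The inequality itself is well known, and its starting point, the chi-squared moment generating function, is also that of Laurent and Massart (2000). Our derivation omits their centering, series expansion, and inversion, because the chosen exponent makes the bound equal to $e^{-t^2/2}$ at once. The same scalar inequality, with a parameter of the same form, appears after the Bessel function estimate in Liu, Power, and Chen (2025, Theorem 3). We apply it directly to each singular value of $K$, which removes that estimate and covers the anisotropic case needed here.

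In the deterministic part, the use of first-order optimality to sharpen constants goes back to Koltchinskii, Lounici, and Tsybakov (2011). Perturbation along a segment is the device behind the two point inequality of van de Geer (2016). The constant 9 can also be extracted from Proposition 5 of Bellec and Tsybakov (2016). Our segment ends at $\alpha_*$, so the change in the penalty can be read off column by column, and no general optimality lemma is required. Theorem 2 then follows from the triangle inequality, without the optimization over weights in Lemma 1 of JZM.

JZM's own proofs are in a supplement that was not available to us. Our comparison with them relies on the description in their main text.

## Supplementary Materials

### S.1. Proof of Theorems 1 and 2

Write $t=\sqrt{2c_2\log p}$, $F=\|K\|_F$, $L=\|K\|$, and $r=F+Lt$. Then $n\lambda=4\omega_*r$ by (5), and $\omega_*r\le\widetilde n\,\widetilde n_{\min}\,\rho$ by (2).

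*Step 1: The noise.* Let $z\sim\mathrm N_n(0,I_n)$. By the singular value decomposition, $\|K^\top z\|_2^2=\sum_i\sigma_i^2\xi_i^2$, where the $\xi_i$ are independent standard normals, $0\le\sigma_i\le L$, and $\sum_i\sigma_i^2=F^2$. Take $\theta=t/(Lr)$. Then $1-\theta\sigma_i^2\ge1-Lt/r=F/r>0$, so

$$\frac1{1-\theta\sigma_i^2}=1+\frac{\theta\sigma_i^2}{1-\theta\sigma_i^2}\le e^{\theta r\sigma_i^2/F}.$$

Since $\mathrm E\,e^{u\xi_i^2/2}=(1-u)^{-1/2}$ for $u<1$, Markov's inequality gives

$$\Pr(\|K^\top z\|_2>r)\le e^{-\theta r^2/2}\prod_i(1-\theta\sigma_i^2)^{-1/2}\le e^{-\theta r(r-F)/2}=e^{-t^2/2}=p^{-c_2}. \tag{S.1}$$

Each column of $Z\Omega_*^{1/2}$ is distributed as $z$ times a constant in $(0,\omega_*]$. Hence, with probability at least $1-p^{1-c_2}$, all $p$ columns of $W=K^\top Z\Omega_*^{1/2}$ have norm at most $\omega_*r$. We work on this event.

*Step 2: The comparison.* Put

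$$\Delta=\widehat\alpha-\alpha_*,\qquad D=K\Delta\Omega_*^{1/2},\qquad a=\|\Delta_{\cdot,\mathcal S}\|_{1,2},\qquad b=\|\Delta_{\cdot,\mathcal S^c}\|_{1,2}.$$

In (3), move from $\widehat\alpha$ to $\widehat\alpha-\epsilon\Delta$, where $0<\epsilon\le1$. The first term changes from $\|Z-D\|_F^2$ to $\|Z-(1-\epsilon)D\|_F^2$. The columns outside $\mathcal S$ are multiplied by $1-\epsilon$, so the sum of their norms falls by $\epsilon b$. The sum of the other column norms rises by at most $\epsilon a$. Because the objective cannot decrease,

$$0\le2\epsilon\langle Z,D\rangle-\epsilon(2-\epsilon)\|D\|_F^2+4\omega_*r\,\epsilon(a-b).$$

By Step 1, $\langle Z,D\rangle=\langle W,\Delta\rangle\le\omega_*r(a+b)$. Dividing by $2\epsilon$ and letting $\epsilon\downarrow0$ gives

$$\|D\|_F^2\le\omega_*r\,(3a-b). \tag{S.2}$$

*Step 3: The bounds.* By (S.2), $b\le3a$, which is the cone constraint in (4). If $s=0$, this forces $\Delta=0$ and (S.3) below is trivial. Otherwise, use in turn (4), (2), and (S.2) with $a\le\sqrt s\,\|\Delta\|_F$:

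$$\kappa_{\mathcal S}\|\Delta\|_F^2\le\frac{\|K^\dagger\Delta\Omega_*^{1/2}\|_F^2}{\widetilde n}\le\frac{\|D\|_F^2}{\widetilde n\,\widetilde n_{\min}}\le3\sqrt s\,\rho\,\|\Delta\|_F .$$

Comparing the two ends, and then substituting the result on the right, we obtain

$$\|\Delta\|_F\le\frac{3\sqrt s\,\rho}{\kappa_{\mathcal S}},\qquad \frac{\|K^\dagger\Delta\Omega_*^{1/2}\|_F^2}{\widetilde n}\le\frac{9s\rho^2}{\kappa_{\mathcal S}}. \tag{S.3}$$

The rows of $K^\dagger\Delta$ are the errors $\widehat g(\widetilde{\boldsymbol y}_i)-g_*(\widetilde{\boldsymbol y}_i)$, and $\varphi_{\min}(\Omega_*)\|K^\dagger\Delta\|_F^2\le\|K^\dagger\Delta\Omega_*^{1/2}\|_F^2$. So the second bound in (S.3) proves Theorem 1. The first bound proves Theorem 2, by the triangle inequality applied to

$$\widehat g(\boldsymbol v)-g_*(\boldsymbol v)=\{M_*^{\dagger\top}(K^\dagger)^{-1}k_{\widetilde{\boldsymbol Y}}(\boldsymbol v)-g_*(\boldsymbol v)\}+\Delta^\top k_{\widetilde{\boldsymbol Y}}(\boldsymbol v).\qquad\blacksquare$$

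### S.2. Proof of Proposition 1

Fix $p\ge2$, $\gamma\in(2,3)$, and $n<|\mathcal C|$ distinct responses. Take $\Omega_*=I_p$ and $k(\boldsymbol v,\boldsymbol v')=\mathbf 1(\boldsymbol v=\boldsymbol v')$. Then $K=K^\dagger=I_n$, and in the notation of Section S.1, $r=\sqrt n+t$ and $\rho=r/n$.

Let $M_*^\dagger$ have $(1,1)$ entry $\gamma r$ and all other entries zero, so that $s=1$ and $\kappa_{\mathcal S}=1/n$. The values of $g_*$ at unobserved combinations are free, and can be chosen to center the predictor as JZM do.

The objective (3) now separates over columns, and $\widehat\alpha_{\cdot,1}$ minimizes

$$\|X_{\cdot,1}-u\|_2^2-\|X_{\cdot,1}\|_2^2+4r\|u\|_2,\qquad u\in\mathbb R^n.$$

This function vanishes at $u=0$ and is at least $\|u\|_2^2+(4r-2\|X_{\cdot,1}\|_2)\|u\|_2$. Thus $\widehat\alpha_{\cdot,1}=0$ on the event $E=\{\|X_{\cdot,1}\|_2\le2r\}$. On $E$,

$$\frac1n\sum_{i=1}^n\|\widehat g(\boldsymbol y_i)-g_*(\boldsymbol y_i)\|_2^2\ge\frac{\gamma^2r^2}{n}=\frac{\gamma^2s\rho^2}{\varphi_{\min}(\Omega_*)\kappa_{\mathcal S}}$$

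and

$$\|\widehat g(\boldsymbol y_1)-g_*(\boldsymbol y_1)\|_2\ge\gamma r=\frac{\gamma\sqrt s\,\rho}{\kappa_{\mathcal S}}\|k_{\widetilde{\boldsymbol Y}}(\boldsymbol y_1)\|_2 .$$

The first term of the bound in Theorem 2 is zero at $\boldsymbol y_1$.

Let $e_1$ be the first coordinate vector. Since $X_{\cdot,1}=\gamma re_1+Z_{\cdot,1}$, the event $E$ occurs whenever $Z_{\cdot,1}$ lies in the unit ball centered at $-\{(\gamma-2)r+1\}e_1$. Bounding the normal density from below on this ball gives

$$\Pr(E)\ge C_n\exp\left[-\tfrac12\{(\gamma-2)(\sqrt n+t)+2\}^2\right],$$

where $C_n>0$ depends only on $n$. Because $0<\gamma-2<1$, this exceeds $p\,e^{-t^2/2}=p^{1-c_2}$ for all sufficiently large $c_2$. So no constant below $\gamma^2$ is valid in Theorem 1, and none below $\gamma$ is valid in Theorem 2. Letting $\gamma\uparrow3$ completes the proof. $\blacksquare$
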